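# The Sample Complexity Of Risk Minimization Over Multidimensional Fourier Series

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Fourier series in $d$ variables with $m$ frequencies per variable has $m^d$ coefficients, whatever its period $p$. This count is the usual reason for placing a low-rank constraint on the coefficient tensor. In this paper, we determine how many samples are needed to predict as well as the best such series when neither its rank nor its norm is constrained. The inputs are uniform on the unit cube, and the outputs are bounded but otherwise arbitrary. At fixed accuracy the answer is $\kappa^{d+O(\sqrt d)}$, where $\log\kappa$ is the value of an entropy maximization over $m\times m$ matrices. The base $\kappa$ equals $m$ only for $p=1$, and it behaves like $m/p$ for large $m$. If $p$ tends to infinity with $d$, however slowly, the problem can be solved in subexponential time. In that regime we give the leading term of the logarithm of the sample complexity in closed form. We also show that, for statistical query algorithms, a rank constraint then saves at most a logarithmic factor in the exponent.**

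***Index Terms*—Risk Minimization, Fourier Features, Minimax Sample Complexity, Von Neumann Entropy, Tensor Train Format**

## I. Introduction

Least-squares regression aims to predict an output $y$ from an input $\mathbf x$ almost as well as the best function in a given space. Let $\mathbf x$ be uniformly distributed on $\mathcal X:=[-0.5,0.5]^d$, let $y\in[-1,1]$, and put $F(\mathbf x):=\mathbb E[y\mid\mathbf x]$. The expected risk of a predictor $f$ is $R(f):=\mathbb E|f(\mathbf x)-y|^2$. Wahls, Koivunen, Poor and Verhaegen [1] have proposed to search the space

$$\mathcal T_{m,p}:=\Big\{f(\mathbf x)=\sum_{\mathbf l\in\mathcal I^d}c_{\mathbf l}\,\mathrm e^{-2\pi\mathrm i\,\mathbf l^T\mathbf x/p}:\ c_{\mathbf l}\in\mathbb C\Big\},$$

where $\mathcal I$ consists of $m\geqslant2$ consecutive integers. The period $p\geqslant1$ may exceed the side of the cube, which they exploit to approximate Gaussian kernels. Since the space has dimension $m^d$, they pass to the subset $\mathcal T^r_{m,p}$ of series whose coefficients form a tensor train of rank at most $r$. Related models appear in [2]–[4].

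We ask how hard the unconstrained problem really is. Let $N^\star(\epsilon)$ be the least $N$ for which some estimator $\hat f$, computed from $N$ independent samples $(\mathbf x[i],y[i])$, satisfies

$$\mathbb E\,R(\hat f)-\min_{f\in\mathcal T_{m,p}}R(f)\leqslant\epsilon \tag{1}$$

for every conditional distribution of $y$. The left side is called the *excess risk*. The estimator may be randomized and need not belong to $\mathcal T_{m,p}$. We do not assume that $F$ is smooth or belongs to $\mathcal T_{m,p}$. We place no bound on the values or coefficients of the minimizer.

The general theory gives $N^\star(\epsilon)\leqslant\lceil m^d/\epsilon\rceil$, and we know of no better bound for this problem. Linear growth with the dimension of the space is unavoidable for worst-case dictionaries [5]. It is unavoidable for every dictionary if $F$ may be arbitrarily large [6]. The closest earlier work is that of Kübler et al. [7] and Canatar et al. [8]. They compute the spectra of particular trigonometric product kernels, and [8] shows that rescaling the inputs lets kernel regression learn targets that are well aligned with the kernel. No alignment is available in (1). Convy and Whaley [9] have studied experimentally how much of the exponential feature space a tensor network uses. On the Boolean cube, boundedness is known to help when the target itself has low total degree [10], and sharp sampling thresholds have been obtained for low-degree subspaces [11].

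In this paper, we determine the exact exponential growth rate of $N^\star(\epsilon)$ for every $m$ and $p$. It is smaller than $\log m$ whenever $p>1$. We also determine the subexponential growth that remains as $p\to\infty$. The underlying observation is that a series can correlate with a bounded output only if its $L^1$ norm is not much smaller than its $L^2$ norm. The proofs borrow the change of density used in Grothendieck-type factorization [12], the typical subspaces of quantum source coding [13], the eigenvalue bound for Gaussian process interpolation [14], and Butterworth's maximally flat filters [15].

Section II states the two main theorems. Section III proves them by reducing (1) to an optimization over $m\times m$ matrices. Section IV examines the rank constraint, and Section V concludes the paper.

## II. The Base Of The Curse Of Dimensionality

Let $\mathcal J:=[-0.5,0.5]$, $n:=m-1$ and $\mathbf d(x):=[\mathrm e^{2\pi\mathrm i\,lx/p}]_{l\in\mathcal I}$. We also admit the limiting case $p=\infty$. There, $\mathbf d(x):=[x^j]_{j=0}^n$, and $\mathcal T_{m,\infty}$ consists of the polynomials of degree at most $n$ in each variable. Integrals and function norms refer to $\mathcal J$ or $\mathcal X$, unmarked norms of functions and vectors are quadratic, and logarithms are natural. Define

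$$\mathbf M:=\int\mathbf d\mathbf d^*,\qquad\boldsymbol\phi:=\mathbf M^{-1/2}\mathbf d,\qquad\boldsymbol\Phi(\mathbf x):=\boldsymbol\phi(x_1)\otimes\cdots\otimes\boldsymbol\phi(x_d).$$

The elements of $\mathcal T_{m,p}$ are the functions $\boldsymbol\Phi^*\mathbf c$, and $\|\boldsymbol\Phi^*\mathbf c\|=\|\mathbf c\|$. For finite $p$, $\mathbf M=[\operatorname{sinc}(\frac{l-k}p)]_{l,k}$ is the matrix in the regularizer of [1]. Here $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$.

The *profile* of a Hermitian $m\times m$ matrix $\mathbf A$ is the function $P_{\mathbf A}:=\boldsymbol\phi^*\mathbf A\boldsymbol\phi$. Its integral is $\operatorname{tr}\mathbf A$. A *state* is a positive semi-definite matrix $\boldsymbol\rho$ of trace one, and its von Neumann entropy is $H(\boldsymbol\rho):=-\operatorname{tr}\boldsymbol\rho\log\boldsymbol\rho$. We call a state *flat* if $P_{\boldsymbol\rho}\equiv1$, and put

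$$\kappa_{m,p}:=\max\big\{\mathrm e^{H(\boldsymbol\rho)}:\boldsymbol\rho\text{ is a flat state}\big\}. \tag{2}$$

For finite $p$, write $\boldsymbol\rho=\mathbf M^{1/2}\mathbf X\mathbf M^{1/2}$, so that $P_{\boldsymbol\rho}=\mathbf d^*\mathbf X\mathbf d$. Flatness then means that $\operatorname{tr}\mathbf X=1$ and that each of the other diagonals of $\mathbf X$ sums to zero. Thus $\log\kappa_{m,p}$ is the value of a convex program whose size does not depend on $d$.

**Theorem 1.** *For every $m\geqslant2$ and $1\leqslant p<\infty$ there is a constant $C_{m,p}$ such that, for all $d$ and all $\mathrm e^{-d/2}\leqslant\epsilon\leqslant1/8$,*

$$\big|\log N^\star(\epsilon)-d\log\kappa_{m,p}\big|\leqslant C_{m,p}\sqrt{d\log(1/\epsilon)}.$$

The transition is therefore sharp. With $\gamma^d$ samples, the minimax excess risk decays exponentially in $d$ if $\gamma>\kappa_{m,p}$, and it eventually exceeds $1/8$ if $\gamma<\kappa_{m,p}$. The next proposition describes the base.

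**Proposition 2.** *Let $1\leqslant p<\infty$.*

1. *We have $\kappa_{m,p}>1$ and $m/p\leqslant\kappa_{m,p}\leqslant\operatorname{tr}\mathbf M^\gamma$ for every $\gamma>0$.*
2. *The equality $\kappa_{m,p}=m$ holds if and only if $p=1$.*
3. *For fixed $p$ and $m\to\infty$, $\kappa_{m,p}=(1+o(1))\,m/p$.*
4. *With $\lambda:=\frac12(1-\operatorname{sinc}\frac1p)$, $\kappa_{2,p}=\lambda^{-\lambda}(1-\lambda)^{-(1-\lambda)}$.*

*Proof:* The state $\mathbf M/m$ is flat and has full rank, so $\kappa_{m,p}>1$. Extending the integral that defines $\mathbf M$ to a whole period gives $\mathbf M\preceq p\mathbf I$. Hence $H(\mathbf M/m)\geqslant\log(m/p)$. Now let $\boldsymbol\rho$ be flat. Its relative entropy with respect to $\mathbf M^\gamma/\operatorname{tr}\mathbf M^\gamma$ is nonnegative. Together with Jensen's inequality, this gives

$$H(\boldsymbol\rho)\leqslant\log\operatorname{tr}\mathbf M^\gamma+\gamma\operatorname{tr}(\boldsymbol\rho\log\mathbf M^{-1})\leqslant\log\operatorname{tr}\mathbf M^\gamma+\gamma\log\operatorname{tr}(\boldsymbol\rho\mathbf M^{-1}).$$

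The last trace is $\operatorname{tr}\mathbf X=1$, which proves 1).

Since $\operatorname{tr}\mathbf M=m$, we have $\operatorname{tr}\mathbf M^{1/2}\leqslant m$, with equality only for $\mathbf M=\mathbf I$. As $\operatorname{sinc}(1/p)\neq0$ for $p>1$, claim 2) follows from 1).

By Parseval's identity, $\operatorname{tr}\mathbf M^2/m\to\sum_{j\in\mathbb Z}\operatorname{sinc}^2(j/p)=p$. The eigenvalues $\mu_j\in[0,p]$ of $\mathbf M$ thus satisfy $\sum_j\mu_j(p-\mu_j)=o(m)$. The continuous function $\mu^\gamma-p^{\gamma-1}\mu$ vanishes at $0$ and at $p$, so $\operatorname{tr}\mathbf M^\gamma=p^{\gamma-1}m+o(m)$. Letting $\gamma\to0$ proves 3).

For $m=2$, flatness forces $\mathbf X$ to be diagonal. The entropy increases with $\det\boldsymbol\rho=\det\mathbf M\det\mathbf X$, so $\mathbf X=\mathbf I/2$ is optimal. This proves 4). ∎

The number $m/p$ is Slepian's count of the significant eigenvalues of $\mathbf M$ [16]. It appears here although the competing series may use the remaining eigenvectors with arbitrarily large coefficients. For two frequencies, $\kappa_{2,2}\approx1.61$ and $\kappa_{2,4}\approx1.22$. The first value applies to the features $[\cos\frac{\pi x}2,\sin\frac{\pi x}2]$ of [2]. They differ from $\mathbf d$ by a change of basis and a common unimodular factor, which do not affect the proof of Theorem 1.

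We now let the period grow with the dimension. For $\delta>0$, define

$$a:=\frac\pi p,\qquad t:=\Big(4(4n+1)\tbinom{4n}{2n}^2\delta\Big)^{\frac1{4n}},\qquad b:=\sum_{\xi^n=-1}\sqrt{a^2-\xi t^2},\qquad\eta:=\frac{b^2}{12}. \tag{3}$$

The sum runs over the $n$ complex roots $\xi$, and the square roots have positive real part. As a function of $(a,t)\in[0,\infty)^2$, $b$ is continuous, homogeneous of degree one and positive away from the origin. For fixed $m$ it follows that $b=\Theta(a+t)$ and $\eta=\Theta(p^{-2}+\delta^{1/(2n)})$.

**Theorem 3.** *Fix $m\geqslant2$ and let $d\to\infty$. Suppose that $p=p(d)\in[1,\infty]$ tends to infinity, that $\epsilon=\epsilon(d)\leqslant1/8$, and that $\delta:=d^{-1}\log(1/\epsilon)\to0$. Then $\log N^\star(\epsilon)=\Theta(d\eta\log(1/\eta))$. If moreover $\epsilon\to0$, then*

$$\log N^\star(\epsilon)=(1+o(1))\,d\,\eta\log(1/\eta).$$

At fixed accuracy, $\log N^\star$ is thus of order $d\,p^{-2}\log p$ until $p$ reaches $d^{1/(4m-4)}$. For all larger periods it is of order $d^{1-1/(2m-2)}\log d$. For $m=2$, formula (3) reads $\eta=\pi^2/(12p^2)+\sqrt{5\delta}$.

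## III. Reduction To An Entropy Maximization

### A. Nearly Flat States

We measure the distance of a state from flatness by its *defect* $\Delta$, and relax (2) accordingly:

$$\Delta(\boldsymbol\rho):=-2\log\int\sqrt{P_{\boldsymbol\rho}},\qquad h(\delta):=\max\{H(\boldsymbol\rho):\Delta(\boldsymbol\rho)\leqslant\delta\}.$$

The defect is convex and nonnegative, and it vanishes exactly on flat states. Flat states exist for every $p\in[1,\infty]$ because $\mathbf d$ has a unimodular entry. Since $H$ is concave, $h:[0,\infty)\to[0,\log m]$ is concave and nondecreasing. Concavity and nonnegativity of $H$ also show that, for any two states,

$$\boldsymbol\sigma\succeq\boldsymbol\rho/c\quad\Longrightarrow\quad H(\boldsymbol\sigma)\geqslant H(\boldsymbol\rho)/c\qquad(c\geqslant1). \tag{4}$$

**Lemma 4.** *There is a constant $C_m$ such that $\|P_{\boldsymbol\rho}-1\|_\infty\leqslant C_m\sqrt{\Delta(\boldsymbol\rho)}$ for all $p\in[1,\infty]$ and all states. Furthermore, $\Delta(\boldsymbol\rho)=(\frac14+o(1))\|P_{\boldsymbol\rho}-1\|^2$ as $\|P_{\boldsymbol\rho}-1\|_\infty\to0$.*

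*Proof:* We have $\|\sqrt P-1\|^2=2(1-\mathrm e^{-\Delta/2})\leqslant\Delta$. The identity implies the second claim, and the Cauchy–Schwarz inequality gives $\|P-1\|_1\leqslant2\sqrt\Delta$.

Up to a unimodular factor, $P-1$ is a polynomial of degree at most $2n$ in $\frac p{2\pi\mathrm i}(\mathrm e^{2\pi\mathrm ix/p}-1)$, which is read as $x$ for $p=\infty$. For such functions, the ratio of the supremum norm to the $L^1$ norm depends continuously on the normalized coefficient vector and on $1/p\in[0,1]$. It is bounded by compactness. ∎

### B. One Small Subspace For All Bounded Targets

Let $\mathcal P$ denote the orthogonal projection onto $\mathcal T_{m,p}$. The minimizer in (1) is $\mathcal PF$.

**Proposition 5.** *For every $\delta>0$ there is a subspace $\mathcal U\subset\mathcal T_{m,p}$, spanned by $K\leqslant\mathrm e^{d(h(\delta)+3\delta)}$ orthonormal series of rank one, such that*

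$$\operatorname{dist}(\mathcal PF,\mathcal U)^2\leqslant\mathrm e^{-d\delta}\quad\text{whenever }\|F\|_\infty\leqslant1.$$

*Proof:* Consider the convex set of continuous weights $w>0$ on $\mathcal J$ with $\int1/w\leqslant1$, and put $\mathbf T_w:=\int w\boldsymbol\phi\boldsymbol\phi^*$. The coefficient vector of $\mathcal PF$ is $\mathbf c_F:=\int\boldsymbol\Phi F$. The Cauchy–Schwarz inequality with the weight $\prod_kw(x_k)$ gives

$$|\mathbf c^*\mathbf c_F|^2\leqslant\Big(\int|\mathbf c^*\boldsymbol\Phi|\Big)^2\leqslant\mathbf c^*\mathbf T_w^{\otimes d}\mathbf c\qquad\text{for all }\mathbf c. \tag{5}$$

We choose $w$ so that $\mathbf T_w^{\otimes d}$ has few large eigenvalues. Let $s_0\geqslant0$ be a supergradient of $h$ at $\delta$, and put $s:=s_0+2$ and $\alpha:=s/(s-1)$. Every state satisfies $H\leqslant h(\Delta)\leqslant h(\delta)+s_0(\Delta-\delta)$, and hence

$$H(\boldsymbol\rho)-s\Delta(\boldsymbol\rho)\leqslant h(\delta)-s_0\delta. \tag{6}$$

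The Schatten norm $\|\mathbf T_w\|_s$ is the maximum of $\operatorname{tr}(\mathbf T_w\mathbf A)=\int wP_{\mathbf A}$ over the compact convex set of $\mathbf A\succeq\mathbf 0$ with $\|\mathbf A\|_\alpha\leqslant1$. This expression is bilinear, so the minimax theorem [17] allows us to exchange the maximum with the infimum over $w$. For fixed $\mathbf A$, the weights $(P_{\mathbf A}+\nu)^{-1/2}\int(P_{\mathbf A}+\nu)^{1/2}$ with $\nu\downarrow0$ show that the infimum is at most $(\int\sqrt{P_{\mathbf A}})^2$. Writing $\mathbf A$ as a multiple of a state, we obtain

$$\inf_w\operatorname{tr}\mathbf T_w^s\leqslant\max_{\boldsymbol\rho}\ \mathrm e^{-s\Delta(\boldsymbol\rho)}(\operatorname{tr}\boldsymbol\rho^\alpha)^{-(s-1)}\leqslant\max_{\boldsymbol\rho}\ \mathrm e^{H(\boldsymbol\rho)-s\Delta(\boldsymbol\rho)}.$$

The second step uses Jensen's inequality in the form $\operatorname{tr}\boldsymbol\rho^\alpha\geqslant\mathrm e^{-(\alpha-1)H(\boldsymbol\rho)}$. By (6), there is a weight with

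$$\operatorname{tr}\mathbf T_w^s\leqslant\mathrm e^{h(\delta)-s_0\delta+\delta}. \tag{7}$$

Let $\mathcal U$ be spanned by the functions $\boldsymbol\Phi^*\mathbf v$, where $\mathbf v$ runs over those vectors of an orthonormal product eigenbasis of $\mathbf T_w^{\otimes d}$ whose eigenvalue exceeds $\mathrm e^{-d\delta}$. Their number is at most $\mathrm e^{sd\delta}(\operatorname{tr}\mathbf T_w^s)^d\leqslant\mathrm e^{d(h(\delta)+3\delta)}$. If $\mathbf c$ is the component of $\mathbf c_F$ along the remaining eigenvectors, then (5) gives $\|\mathbf c\|^4\leqslant\mathrm e^{-d\delta}\|\mathbf c\|^2$. ∎

**Algorithm 1** Risk minimization over $\mathcal T_{m,p}$

> **Input:** Samples, a level $\delta>0$, and orthonormal eigenpairs $(\lambda_j,\mathbf v_j)$ of a matrix $\mathbf T_w$ that satisfies (7)
> - List all $\mathbf j\in\{1,\dots,m\}^d$ with $\lambda_{j_1}\cdots\lambda_{j_d}>\mathrm e^{-d\delta}$
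> - With $e_{\mathbf j}(\mathbf x):=\prod_k\boldsymbol\phi(x_k)^*\mathbf v_{j_k}$, compute $\hat c_{\mathbf j}:=\frac1N\sum_iy[i]\,\bar e_{\mathbf j}(\mathbf x[i])$
> - Return $\hat f:=\sum_{\mathbf j}\hat c_{\mathbf j}e_{\mathbf j}$

Each $\hat c_{\mathbf j}$ is an unbiased estimate of $\langle F,e_{\mathbf j}\rangle$ with variance at most $1/N$. Since $\hat f\in\mathcal T_{m,p}$, the excess risk is

$$\mathbb E\|\hat f-\mathcal PF\|^2\leqslant\mathrm e^{-d\delta}+K/N. \tag{8}$$

*Remark 6.* The $m\times m$ matrix $\mathbf T_w$ does not depend on the data. The list can be found by depth-first search, because a prefix can be completed if and only if repeating the largest eigenvalue completes it. Given $\mathbf T_w$, Algorithm 1 therefore takes $\mathcal O(dKN)$ flops for fixed $m$. This is $\mathrm e^{o(d)}$ in the setting of Theorem 3.

### C. A Matching Lower Bound

**Proposition 7.** *Let $\boldsymbol\rho$ be a state, let $0<\delta\leqslant1/2$, and suppose that*

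$$\log N\leqslant d\Big(H(\boldsymbol\rho)/\|P_{\boldsymbol\rho}\|_\infty-m\sqrt{2\delta}\Big). \tag{9}$$

*Then every estimator has excess risk at least $\frac1\pi\mathrm e^{-d\Delta(\boldsymbol\rho)}-\mathrm e^{-d\delta}$ for some noiseless output $y=F(\mathbf x)\in\{\pm1\}$.*

*Proof:* Let $\mathbf g$ be a standard circular complex Gaussian vector. Define the random series $G:=\boldsymbol\Phi^*(\boldsymbol\rho^{1/2})^{\otimes d}\mathbf g$ and the target $F:=\operatorname{sign}\operatorname{Re}G$, with $\operatorname{sign}0:=1$. Averaged over $\mathbf g$, the excess risk equals

$$\mathbb E\|\mathcal PF\|^2-\big(1-\mathbb E\|\hat f-F\|^2\big). \tag{10}$$

The variance of $G(\mathbf x)$ is $\prod_kP_{\boldsymbol\rho}(x_k)$. Hence $\mathbb E\|G\|^2=1$ and

$$\mathbb E\operatorname{Re}\langle G,\mathcal PF\rangle=\mathbb E\operatorname{Re}\langle G,F\rangle=\int\mathbb E|\operatorname{Re}G|=\pi^{-1/2}\mathrm e^{-d\Delta(\boldsymbol\rho)/2}.$$

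By the Cauchy–Schwarz inequality, the first term of (10) is at least $\frac1\pi\mathrm e^{-d\Delta(\boldsymbol\rho)}$.

For the second term, let $\mathbf u:=\boldsymbol\rho^{1/2}\boldsymbol\phi/\sqrt{P_{\boldsymbol\rho}}$. This unit vector is defined outside the finitely many zeros of $P_{\boldsymbol\rho}$. Put $\mathbf U(\mathbf x):=\bigotimes_k\mathbf u(x_k)$, so that $F=\operatorname{sign}\operatorname{Re}\mathbf U^*\mathbf g$ almost everywhere. Condition on the training inputs and on the internal randomness of the estimator. Let $\boldsymbol\Pi$ project onto the span of $\mathbf U(\mathbf x[1]),\dots,\mathbf U(\mathbf x[N])$. Then $\hat f$ is a function of $\boldsymbol\Pi\mathbf g$.

Let $F'$ arise from $F$ by redrawing $(\mathbf I-\boldsymbol\Pi)\mathbf g$ independently. The values $F(\mathbf x)$ and $F'(\mathbf x)$ are the signs of two centered, jointly Gaussian variables with correlation $v(\mathbf x):=\|\boldsymbol\Pi\mathbf U(\mathbf x)\|^2$. Therefore

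$$\mathbb E\big(\mathbb E[F(\mathbf x)\mid\boldsymbol\Pi\mathbf g]\big)^2=\mathbb E\,F(\mathbf x)F'(\mathbf x)=\tfrac2\pi\arcsin v(\mathbf x)\leqslant v(\mathbf x).$$

The conditional mean is the best predictor of $F(\mathbf x)$, so

$$1-\mathbb E\|\hat f-F\|^2\leqslant\int v=\operatorname{tr}(\boldsymbol\Pi\boldsymbol\sigma^{\otimes d}),\qquad\boldsymbol\sigma:=\int\mathbf u\mathbf u^*.$$

The state $\boldsymbol\sigma$ dominates $\boldsymbol\rho/\|P_{\boldsymbol\rho}\|_\infty$. With $\beta:=\sqrt{2\delta}\leqslant1$, (4) and (9) give $\log N\leqslant dH(\boldsymbol\sigma)-\beta md$. Next, $\lambda^{1+\beta}\leqslant\lambda+\beta\lambda\log\lambda+\frac12\beta^2\lambda\log^2\lambda$ and $\lambda\log^2\lambda\leqslant1$ on $[0,1]$. It follows that $\log\operatorname{tr}\boldsymbol\sigma^{1+\beta}\leqslant-\beta H(\boldsymbol\sigma)+\beta^2m/2$. Since $\boldsymbol\Pi$ has rank at most $N$, Hölder's inequality yields

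$$\log\operatorname{tr}(\boldsymbol\Pi\boldsymbol\sigma^{\otimes d})\leqslant\frac\beta{1+\beta}\Big(\log N-dH(\boldsymbol\sigma)+\frac{\beta md}2\Big)\leqslant-\frac{\beta^2md}4\leqslant-d\delta.$$

The average (10) thus obeys the claimed bound, and so does the excess risk for some realization of $F$. ∎

### D. Proofs Of The Main Theorems

**Corollary 8.** *Let $p\in[1,\infty]$, $\mathrm e^{-d/2}\leqslant\epsilon\leqslant1/8$ and $\delta:=d^{-1}\log(1/\epsilon)$. Put $\delta_-:=\delta-d^{-1}\log7$ and $\delta_+:=\delta+d^{-1}\log2$. Then, with a constant $C$ that depends only on $m$,*

$$h(\delta_-)-C\sqrt\delta\leqslant d^{-1}\log N^\star(\epsilon)\leqslant h(\delta_+)+C\sqrt\delta.$$

*Proof:* For the upper bound, use (8) at the level $\delta_+$ with $N=\lceil2K/\epsilon\rceil$, and note that $\delta_+\leqslant2\sqrt\delta$. For the lower bound, apply Proposition 7 to a state that attains $h(\delta_-)$. By Lemma 4, the right side of (9) is at least $d(h(\delta_-)-C\sqrt\delta)$. Under (9), the excess risk is at least $7\epsilon/\pi-\epsilon>\epsilon$. ∎

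*Proof of Theorem 1:* Since $h(0)=\log\kappa_{m,p}$ and $h$ is nondecreasing, it suffices to show that $h(\delta)\leqslant h(0)+\mathcal O(\sqrt\delta)$ for fixed $m$ and $p$. Let $\Delta(\boldsymbol\rho)\leqslant\delta$. The linear map $\mathbf A\mapsto P_{\mathbf A}$ has a bounded right inverse on its finite-dimensional range, and this range contains $1=P_{\mathbf M/m}$. By Lemma 4, $P_{\boldsymbol\rho}-1=P_{\mathbf E}$ for a Hermitian matrix $\mathbf E=\mathcal O(\sqrt\delta)$. As $\mathbf M$ is positive definite, $\gamma\mathbf M/m\succeq\mathbf E$ for some $0\leqslant\gamma=\mathcal O(\sqrt\delta)$. The matrix

$$(\boldsymbol\rho+\gamma\mathbf M/m-\mathbf E)/(1+\gamma)$$

is then a flat state that dominates $\boldsymbol\rho/(1+\gamma)$. Now (4) gives $H(\boldsymbol\rho)\leqslant(1+\gamma)h(0)$. ∎

Theorem 3 requires the behavior of $h$ for long periods. The second part of the following proposition will be used in Section IV.

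**Proposition 9.** *Fix $m$, and let $p\to\infty$ and $\delta\downarrow0$ in any manner. Then*

$$h(\delta)=(1+o(1))\,\eta\log(1/\eta).$$

*Moreover, there is a constant $\theta_0<1$ such that, eventually, there are functions $c$ and $\chi$ on $\mathcal J$ with the following properties. The function $\chi$ is unimodular, $\chi c$ and $\chi\bar c$ belong to the univariate space $\mathcal T_{m,p}$, $c(-x)=\bar c(x)$, $|c|\to1$ uniformly, and*

$$\|c\|=1,\qquad\|c\|_1^2\geqslant\mathrm e^{-\theta_0\delta},\qquad\|\operatorname{Im}c\|^2\geqslant0.9\,\eta.$$

The proof is given in the appendix.

*Proof of Theorem 3:* Combine Corollary 8 with Proposition 9. Since $\epsilon\leqslant1/8$, the ratios $\delta_\pm/\delta$ stay between two positive constants. They tend to one if $\epsilon\to0$. By continuity and homogeneity of $b$, the same holds for the ratios of the corresponding values of $\eta$. Finally, $\sqrt\delta=\mathcal O(\eta)=o(\eta\log(1/\eta))$. ∎

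## IV. The Effect Of A Rank Constraint

Algorithm 1 competes with the tensor trains of all ranks at once. One might expect that competing with low ranks alone takes far less computation. We examine this in the statistical query model [18]. There, an algorithm adaptively chooses $Q$ functions $g(\mathbf x,y)$ with values in $[-1,1]$. For each of them it receives $\mathbb Eg$ with an arbitrary error of at most $\tau$.

Hardness for such queries, or for gradient methods, is known for high-frequency cosines [19] and for tensor networks on discrete inputs [20]. The next result covers long periods, where all features are slowly varying, and its bounds nearly match. The lower bound applies the usual second-moment argument [21] to a new family of targets.

**Proposition 10.** *In the setting of Theorem 3, let $\epsilon\to0$ and let $r=r(d)\geqslant1$ be arbitrary. Consider the task of guaranteeing $\mathbb ER(\hat f)\leqslant\inf_{\mathcal T^r_{m,p}}R+\epsilon$.*

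1. *It can be solved with $Q,\,1/\tau\leqslant\exp\big((1+o(1))\,d\eta\log(1/\eta)\big)$.*
2. *For large $d$, it cannot be solved with $Q,\,1/\tau\leqslant\exp(d\eta/5)$.*

*Proof:* For 1), run Algorithm 1 at the level $\delta_+$ with queries in place of sample means. If $e$ is the real or imaginary part of some $e_{\mathbf j}$, ask for $\sqrt\tau\,y\,e(\mathbf x)\,\mathbb I\{|e(\mathbf x)|\leqslant\tau^{-1/2}\}$. Since $\|e\|\leqslant1$, the answer determines $\int Fe$ to within $2\sqrt\tau$. The excess risk is then at most $\epsilon/2+8K\tau$. Hence $Q=2K$ and $\tau=\epsilon/(16K)$ suffice.

For 2), it is enough to consider $r=1$. Take $c$ and $\chi$ from Proposition 9, and draw $\mathbf s\in\{\pm1\}^d$ and $\vartheta\in[0,2\pi]$ uniformly and independently. Put

$$f_{\mathbf s}(\mathbf x):=\prod_k\chi(x_k)\,c(s_kx_k)\in\mathcal T^1_{m,p},\qquad F:=\operatorname{Re}\big(\mathrm e^{\mathrm i\vartheta}f_{\mathbf s}/|f_{\mathbf s}|\big),$$

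and let $y=\pm1$ have conditional mean $F$. We may assume that $\hat f$ takes values in $[-1,1]$, because taking the real part and clipping do not increase the risk. Comparing with the best multiple of $f_{\mathbf s}$ gives

$$R(\hat f)-\inf_{\mathcal T^1_{m,p}}R\geqslant|\langle F,f_{\mathbf s}\rangle|^2-2|\langle F,\hat f\rangle|. \tag{11}$$

The mean of the first term over $\vartheta$ is at least $\frac14\|f_{\mathbf s}\|_1^2\geqslant\frac14\epsilon^{\theta_0}$.

The functions $\operatorname{Re}c/|c|$ and $\operatorname{Im}c/|c|$ are orthogonal, since one is even and the other is odd. Their squared norms are $1-\zeta$ and $\zeta$, where eventually $0.8\eta\leqslant\zeta\leqslant1/2$; the upper bound holds because $\operatorname{Im}c\to0$ in the construction of $c$. The second-moment operator of the random function $f_{\mathbf s}/|f_{\mathbf s}|$ is a tensor power, and its norm is $(1-\zeta)^d$. Consequently,

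$$\mathbb E|\langle F,g\rangle|^2\leqslant\mathrm e^{-0.8d\eta}\quad\text{for every fixed real }g\text{ with }\|g\|\leqslant1. \tag{12}$$

Write each query as $g_0(\mathbf x)+y\,g_1(\mathbf x)$ with $|g_1|\leqslant1$. Let the oracle answer $\int g_0$ whenever $|\langle F,g_1\rangle|\leqslant\tau$, and the exact value otherwise. Fix the internal randomness of the algorithm. The run in which every answer is $\int g_0$ does not depend on $F$. By (12) and a union bound, the actual run differs from it with probability at most $Q\tau^{-2}\mathrm e^{-0.8d\eta}\leqslant\mathrm e^{-0.2d\eta}$. Applying (12) to its output as well, we obtain

$$\mathbb E|\langle F,\hat f\rangle|\leqslant\mathrm e^{-0.4d\eta}+\mathrm e^{-0.2d\eta}.$$

This is $o(\epsilon)$ because $\eta/\delta\to\infty$. The mean of (11) therefore exceeds $\epsilon$ for large $d$. ∎

## V. Conclusion

For bounded outputs, the cost of risk minimization over multidimensional Fourier series is governed by the largest entropy of a nearly flat state. The period has no influence on the dimension of the space, yet it determines the base of the curse of dimensionality. A growing period makes the problem subexponential without any rank constraint.

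The results are informative in high dimension, and the constants in the error terms have not been tracked. They also depend on the input distribution. On a grid with $m$ points per axis, for example, $\mathcal T_{m,p}$ contains every function, and order $m^d$ samples are needed. Dependent inputs, the exact $\sqrt d$ term in Theorem 1 and the logarithmic gap in Proposition 10 remain open.

## Appendix: Proof of Proposition 9

We need a classical comparison theorem of Bernstein (see [22]). Its short proof is included.

**Lemma 11.** *Let $B$ be a polynomial of degree $n$ with all zeros in the open upper half-plane. If a polynomial $A$ of degree at most $n$ satisfies $|A|\leqslant|B|$ on $\mathbb R$, then $|A^{(j)}|\leqslant|B^{(j)}|$ on $\mathbb R$ for $j=0,\dots,n$.*

*Proof:* By the maximum principle, $|A/B|\leqslant1$ in the closed lower half-plane and at infinity. For $|\lambda|>1$, the polynomial $\lambda B-A$ thus has degree $n$ and all its zeros in the open upper half-plane. By the Gauss–Lucas theorem, neither $B^{(j)}$ nor $\lambda B^{(j)}-A^{(j)}$ has a real zero. Hence $A^{(j)}/B^{(j)}$ takes no value of modulus greater than one on $\mathbb R$. ∎

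*Proof of Proposition 9:* Throughout, $a$, $t$ and $b$ are as in (3). All three tend to zero.

*Step 1: Change of variable.* Let $z=z(x):=\tan(ax)/a$, read as $x$ if $a=0$, and let $\Omega(z):=(1+a^2z^2)^n$. For finite $p$, the entries of $\mathbf d$ are, up to a common unimodular factor, the functions $\mathrm e^{\mathrm ikax}$ with $k=-n,-n+2,\dots,n$. These span the homogeneous polynomials of degree $n$ in $\cos ax$ and $\sin ax$, that is, the space

$$\mathcal V:=\big\{A(z)/\sqrt{\Omega(z)}:\deg A\leqslant n\big\}.$$

For $p=\infty$, the entries of $\mathbf d$ span $\mathcal V$ by definition.

A state $\boldsymbol\rho$ yields the vector function $\mathbf q=\boldsymbol\rho^{1/2}\boldsymbol\phi$, with $\|\mathbf q(x)\|^2=P_{\boldsymbol\rho}(x)$ and $\int\mathbf q\mathbf q^*=\boldsymbol\rho$. Conversely, let $\mathbf q=\mathbf G\boldsymbol\phi$ with $\int\|\mathbf q(x)\|^2dx=1$. Then $\mathbf G^*\mathbf G$ is a state with profile $\|\mathbf q(x)\|^2$ and with the same nonzero eigenvalues as $\int\mathbf q\mathbf q^*$. None of these quantities depends on the unimodular factor. We may therefore work with $\mathbf q=\mathbf A(z)/\sqrt{\Omega(z)}$, where $\mathbf A$ is a vector polynomial of degree at most $n$.

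Let $L$ be the monic Legendre polynomial of degree $2n$ for $\mathcal J$. It is even, has integral zero, and has the least norm among monic polynomials of its degree. Since $\|L\|^{-2}=(4n+1)\binom{4n}{2n}^2$, the definition of $t$ says that

$$t^{4n}\|L\|^2=4\delta. \tag{13}$$

We will also use that, for $t\leqslant1$, $0\leqslant j<2n$ and $z\in\mathbb R$,

$$t^{2n}|z|^j\leqslant t\,\big(1+(tz)^{2n}\big). \tag{14}$$

*Step 2: A Butterworth majorant.* Put $\beta_\xi:=\sqrt{a^2-\xi t^2}$ and $B(z):=\prod_{\xi^n=-1}(1+\mathrm i\beta_\xi z)$. The zeros $\mathrm i/\beta_\xi$ lie in the open upper half-plane. The set of the $\beta_\xi$ is closed under conjugation. For real $z$, therefore,

$$|B(z)|^2=\prod_\xi(1+\beta_\xi^2z^2)=\Omega(z)+(tz)^{2n}. \tag{15}$$

Furthermore, $B(0)=1$, $B'(0)=\mathrm ib$ and $B^{(j)}(0)=\mathcal O(b^j)$.

*Step 3: Upper bound.* Let $\Delta(\boldsymbol\rho)\leqslant\delta$. The real polynomial $E(z):=\|\mathbf A(z)\|^2-\Omega(z)$ has degree at most $2n$, and $E(z(x))=\Omega(z(x))(P_{\boldsymbol\rho}(x)-1)$. We have $z(\mathcal J)\supset\mathcal J$, and both $z'(x)$ and $\Omega(z(x))$ tend to one uniformly on $\mathcal J$. Lemma 4 and (13) give

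$$\int_{\mathcal J}E(z)^2dz\leqslant(1+o(1))\,t^{4n}\|L\|^2.$$

The coefficient of $z^{2n}$ in $E$ is thus at most $(1+o(1))t^{2n}$ in modulus, and all other coefficients are $\mathcal O(t^{2n})$. By (14) and (15), $\|\mathbf A(z)\|\leqslant(1+o(1))|B(z)|$ uniformly on the whole real line. Applying Lemma 11 to $\mathbf v^*\mathbf A$ for all unit vectors $\mathbf v$ shows that

$$\|\mathbf A^{(j)}(0)\|\leqslant(1+o(1))|B^{(j)}(0)|.$$

On $\mathcal J$ we have $z=x+\mathcal O(b^2)$ and $\Omega=1+\mathcal O(b^2)$. Hence $\mathbf q(x)=\mathbf A(0)+\mathbf A'(0)x+\mathcal O(b^2)$, where $\|\mathbf A'(0)\|\leqslant(1+o(1))b$. For a unit vector $\mathbf v$ parallel to $\mathbf A(0)$, we obtain

$$\zeta:=1-\lambda_{\max}(\boldsymbol\rho)\leqslant\int\|(\mathbf I-\mathbf v\mathbf v^*)\mathbf q(x)\|^2dx\leqslant(1+o(1))\,b^2\int x^2dx=(1+o(1))\,\eta.$$

The other $n$ eigenvalues of $\boldsymbol\rho$ sum to $\zeta$. Therefore $H(\boldsymbol\rho)\leqslant\zeta\log(\mathrm en/\zeta)\leqslant(1+o(1))\,\eta\log(1/\eta)$.

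*Step 4: Lower bound.* Fix $0<\theta<1$. Let $B_1$ and $b_1$ be defined like $B$ and $b$, with $t_1:=\theta t$ in place of $t$. By (14) and (15), the even polynomial $W:=\Omega+t_1^{2n}L$ of degree $2n$ satisfies $W=(1+o(1))|B_1|^2$ uniformly on $\mathbb R$. In particular, it is eventually positive.

Write $W=|\Gamma|^2$ on $\mathbb R$, where the polynomial $\Gamma$ has its $n$ zeros in the upper half-plane and $\Gamma(0)>0$. These zeros are symmetric under $z\mapsto-\bar z$, so $\Gamma(-z)=\overline{\Gamma(z)}$ for real $z$. Thus $\Gamma'(0)$ is purely imaginary. Lemma 11, applied in both directions, gives $|\Gamma^{(j)}(0)|=(1+o(1))|B_1^{(j)}(0)|$.

Define $c:=\Gamma(z)/\sqrt{Z\,\Omega(z)}$, where the constant $Z$ ensures that $\|c\|=1$. Both $c$ and $\bar c$ belong to $\mathcal V$, and $c(-x)=\bar c(x)$. Since $L$ has integral zero, $Z=1+o(t^{2n})$. Uniformly on $\mathcal J$, we then have

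$$|c(x)|^2=1+t_1^{2n}\big(L(x)+o(1)\big),\qquad\operatorname{Im}c(x)=\pm b_1x+o(b_1).$$

Consider $\mathbf q:=[\operatorname{Re}c,\operatorname{Im}c]^T$. By Lemma 4 and (13), the associated state has defect

$$-2\log\|c\|_1=(1+o(1))\,\theta^{4n}\delta,$$

which is eventually less than $\delta$. By parity, $\int\mathbf q\mathbf q^*=\operatorname{diag}(1-\zeta_1,\zeta_1)$ with $\zeta_1=\|\operatorname{Im}c\|^2=(1+o(1))\,b_1^2/12$. Hence $h(\delta)\geqslant\zeta_1\log(1/\zeta_1)$.

By continuity and homogeneity, $b_1/b\to1$ as $\theta\to1$, uniformly in $(a,t)$. This proves the formula for $h$. For the second part, fix $\theta$ so close to one that $b_1^2\geqslant0.95\,b^2$. Then choose $\theta_0\in(\theta^{4n},1)$, and let $\chi$ be the unimodular factor for which $\chi\mathcal V$ is the univariate space $\mathcal T_{m,p}$. ∎
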